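# The convex hull of two rows of a probabilistic constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** For a joint probabilistic constraint with random right-hand side and equally likely scenarios, Luedtke, Ahmed and Nemhauser described the convex hull of an extended formulation of one row by inequalities with coefficients $0,\pm1$. We ask how much of this simplicity survives when rows are combined. For any two rows we give a complete linear description with integer coefficients of size at most $2p$, where $p$ is the number of scenarios that may be violated. It uses at most $s^2$ additional product variables, where $s$ counts the scenarios shared by the rows, and it can be separated by one minimum cut computation. If no scenario is shared, no variables are added and the coefficients are again $0,\pm1$. We also show that coefficients of size $2^{\Omega(\sqrt p)}$ can be unavoidable for two rows if only the $s$ products attached to shared scenarios are added, and for three rows if no variables are added.

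**Keywords** Integer programming · Probabilistic constraints · Mixing set · Convex hull · Matroids

**Mathematics Subject Classification** 90C11 · 90C15 · 90C57

## 1 Introduction

Consider the problem

$$\min\{cx : x\in X,\ P\{Tx\ge\xi\}\ge 1-\epsilon\},\tag{1}$$

where $X$ is a polyhedron, $T$ is deterministic, and $\xi$ takes $n$ equally likely values, called scenarios. A solution may violate $p=\lfloor n\epsilon\rfloor$ of them, and we assume $1\le p<n$.

Each row of $Tx\ge\xi$ gives a mixing set [2,3] with a cardinality constraint. Luedtke, Ahmed and Nemhauser [1] extended this set by a chain of $p$ binary variables, which record how many of the largest values in the row are discarded. Their Theorem 8 describes the convex hull of the extended set with coefficients $0,\pm1$ on the binary variables. They observed that large gaps can remain after every row has been convexified in this way, and suggested combining rows.

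Further inequalities for a single row were found in [4–7]. For several rows there are blending inequalities [4,6] and disjunctive formulations [4,8]. Disjunction gives a polynomial-size formulation for any fixed number of rows, at the price of many copies of the scenario variables. The convex hull results for intersections of mixing sets in [3,9,10] omit the cardinality constraint or use it only through bounds on the continuous variables. To our knowledge, no complete description of the extended formulation of [1] has been given for two general rows.

In this paper we ask whether the small coefficients of Theorem 8 in [1] are peculiar to one row. We find that they extend to two rows, provided certain product variables are added when the rows share scenarios. The proof identifies a single joint distribution of the two chains that is best for all rank inequalities at once, and it works with any matroid in place of the cardinality constraint. We also show that the coefficients can become exponentially large in $\sqrt p$ if too few products are added, or if a third row is included without new variables.

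The closest earlier results, apart from [1], concern linearized monomials. One chain of nested monomials has been convexified over a matroid by Fischer, Fischer and McCormick [11] and under cardinality bounds by Chen, Dash and Günlük [12]. All monomials in a given set of variables are treated in [13]. Two monomials are treated in [14], where a description for more than two is left open. We handle two chains of any length and any overlap. However, our chain variables are only bounded above by the corresponding monomials, as in [1], so our theorem does not contain the results of [11–14].

We also use an idea from the theory of copulas. The function $H$ below is an improved Fréchet lower bound. It is known to define a distribution when its values are prescribed on an increasing set [15] or on a grid [16]. We need this for an arbitrary sublattice, and prove it by Topkis's argument that maximization preserves supermodularity [17].

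Section 2 sets up the formulation. Section 3 gives the convex hull, first for general rows and then for rows with no shared scenario. Section 4 proves the lower bounds on coefficients, and Sect. 5 concludes.

## 2 The extended formulation

Let $N=\{1,\dots,n\}$ and $v=Tx$, and let $z_i=1$ allow scenario $i$ to be violated. Fix two rows. Let $h_1\ge\dots\ge h_{p+1}$ be the largest values in the first row, and let $a_1,\dots,a_p$ list the scenarios with the first $p$ of these values, with ties broken arbitrarily. Define $h'$ and $b_1,\dots,b_p$ in the same way for the second row. The extended formulation of [1] for these rows is

$$v_1+\sum_{k=1}^p(h_k-h_{k+1})w_k\ge h_1,\qquad v_2+\sum_{k=1}^p(h'_k-h'_{k+1})u_k\ge h'_1,\tag{2}$$

$$w_k\ge w_{k+1},\quad u_k\ge u_{k+1}\qquad k=0,\dots,p,\tag{3}$$

$$z_{a_k}\ge w_k,\quad z_{b_k}\ge u_k\qquad k=1,\dots,p,\tag{4}$$

$$\sum_{i\in N}z_i\le p,\tag{5}$$

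with $z,w,u$ binary and the conventions $w_0=u_0=1$, $w_{p+1}=u_{p+1}=0$.

Each inequality in (2) bounds one continuous variable from below by an affine function of the binary variables. Hence the convex hull of (2)–(5) is obtained by appending (2) to the convex hull of the binary solutions of (3)–(5). From now on we work with the binary variables only.

*Example 1* Let $p=2q-1$ and $n\ge2p$. Suppose row 1 equals 1 on a set $A$ of $q$ scenarios, row 2 equals 1 on a disjoint set $B$ of $q$ scenarios, and all other values are 0. The minimum of $v_1+v_2$ is 1.

Now take $v_1=v_2=1/q$, with $z_i=1-1/q$ on $A\cup B$ and $z_i=0$ elsewhere. This point lies in the convex hull for row 1: discard a random $(q-1)$-subset of $B$, and with probability $1-1/q$ discard all of $A$ as well. By symmetry it lies in the convex hull for row 2. Single-row inequalities therefore give a bound of at most $4/(p+1)$. The two-row inequality $w_q+u_q\le1$ gives the bound 1. □

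Write $A_k=\{a_1,\dots,a_k\}$, $B_l=\{b_1,\dots,b_l\}$ and $U(k,l)=A_k\cup B_l$. A binary solution corresponds to a triple $(K,L,Z)$, where $K=\sum_{k=1}^pw_k$, $L=\sum_{l=1}^pu_l$, and $Z=\{i:z_i=1\}$ contains $U(K,L)$.

Constraint (5) says that $Z$ is independent in the matroid with rank function $r(S)=\min\{|S|,p\}$. In Lemma 1 and Theorem 1, this may be replaced by any matroid on $N$.

A *cell* is an element of $\{0,\dots,p+1\}^2$. Cells are ordered componentwise, and $\wedge$ and $\vee$ denote minimum and maximum. A cell $(k,l)$ is *feasible* if $k,l\le p$ and $U(k,l)$ is independent. Every cell below a feasible cell is feasible.

Let $k_i$ and $l_i$ be the positions of scenario $i$ in the two lists, taken to be $p+1$ if it is absent, and put $\pi_i=(k_i,l_i)$. We call $i$ *shared* if $\pi_i$ is feasible, that is, if both chains can reach $i$ in the same solution. Let $C$ be the set of shared scenarios and $s=|C|$.

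For a set $\Gamma$ of cells, let $Q(\Gamma)$ be the set of binary solutions $(z,w,u)$, extended by the products

$$y_\gamma=w_{\gamma_1}u_{\gamma_2},\qquad \gamma=(\gamma_1,\gamma_2)\in\Gamma.$$

Thus $y_\gamma=1$ exactly when $\gamma\le(K,L)$. We write $Q=Q(\emptyset)$ and $z(S)=\sum_{i\in S}z_i$.

## 3 The convex hull for two rows

### 3.1 General rows

Let $\Gamma$ be a set of cells that is closed under $\wedge$ and $\vee$ and contains $(0,0)$, $(p+1,p+1)$ and all $\pi_i$ with $i\in C$. The products at the two corners are the constants 1 and 0.

The smallest such $\Gamma$ has at most $s^2$ other cells, since these use only coordinates of the cells $\pi_i$. It has exactly $s$ other cells if the shared scenarios appear in the same order in both lists.

For $\gamma\in\Gamma$ and any cell $(k,l)$, define the affine function

$$\Lambda_\gamma(k,l)=y_\gamma-(w_{\gamma_1}-w_{\gamma_1\vee k})-(u_{\gamma_2}-u_{\gamma_2\vee l}).$$

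These functions will serve as lower bounds on $w_ku_l$. The two corners give $w_k+u_l-1$ and $0$. Also put

$$\kappa_i=\begin{cases}w_{k_i}+u_{l_i}-y_{\pi_i}& i\in C,\\ w_{k_i}+u_{l_i}& i\notin C.\end{cases}$$

Say that a set $Y$ *spans* $i$ if $r(Y\cup\{i\})=r(Y)$. For the cardinality constraint this means that $i\in Y$ or $|Y|\ge p$. For $S\subseteq N$, let $\Pi_S$ consist of the following cells:

- for each $k\in\{1,\dots,p\}$ with $a_k\notin S$, the cell $(k,l)$, where $l\in\{0,\dots,p\}$ is the least index, if there is one, such that $S\cup A_{k-1}\cup B_l$ spans $a_k$;
- for each $l\in\{1,\dots,p\}$ such that $b_l\notin S$ and $S\cup B_{l-1}$ spans $b_l$, the cell $(0,l)$.

This is a version of the Jordan–Hölder matching between two chains of flats.

**Lemma 1** *No two cells of $\Pi_S$ have the same nonzero first coordinate or the same nonzero second coordinate. If $(K,L)$ is feasible and $U=U(K,L)$, then*

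$$r(S\cup U)-|U\setminus S|=r(S)-|\{\pi\in\Pi_S:\pi\le(K,L)\}|+|\{i\in C\setminus S:\pi_i\le(K,L)\}|.\tag{6}$$

*Proof* For $0\le k,l\le p$ let

$$\eta(k,l)=|A_k\setminus S|+|B_l\setminus S|+r(S)-r(S\cup A_k\cup B_l).$$

The difference $\eta(k,l)-\eta(k-1,l)$ is 1 if $a_k\notin S$ and $S\cup A_{k-1}\cup B_l$ spans $a_k$, and is 0 otherwise. Once it equals 1, it remains 1 as $l$ increases. The symmetric statement holds for differences in $l$. Summing differences from $(0,0)$ to $(0,l)$ and then to $(k,l)$ gives

$$\eta(k,l)=|\{\pi\in\Pi_S:\pi\le(k,l)\}|.$$

The assertion about first coordinates holds by definition. The number of cells with second coordinate $l\ge1$ is $\eta(p,l)-\eta(p,l-1)\le1$.

Finally, $i\in A_K\cap B_L$ exactly when $\pi_i\le(K,L)$, and such an $i$ is shared because $(K,L)$ is feasible. Inclusion–exclusion for $|U\setminus S|$ now gives (6). □

**Theorem 1** *For $\Gamma$ as above, $\mathrm{conv}(Q(\Gamma))$ is described by (3) and*

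$$y_\gamma\le w_{\gamma_1},\quad y_\gamma\le u_{\gamma_2}\qquad\gamma\in\Gamma,\tag{7}$$

$$y_\gamma+y_{\gamma'}\le y_{\gamma\wedge\gamma'}+y_{\gamma\vee\gamma'}\qquad\gamma,\gamma'\in\Gamma,\tag{8}$$

$$\Lambda_\gamma(\pi)\le y_\pi\qquad\gamma,\pi\in\Gamma,\tag{9}$$

$$\Lambda_\gamma(\pi)\le0\qquad\gamma\in\Gamma,\ \pi\text{ infeasible},\tag{10}$$

$$z_i\ge\kappa_i\qquad i\in N,\tag{11}$$

$$z(S)+\sum_{\pi\in\Pi_S}\Lambda_{g(\pi)}(\pi)-\sum_{i\in C\setminus S}y_{\pi_i}\le r(S)\qquad S\subseteq N,\ g:\Pi_S\to\Gamma.\tag{12}$$

*The coefficients of the variables are integers of absolute value at most $2p$.*

*Proof* The bound on the coefficients follows from $|\Pi_S|\le2p$, since each $\Lambda_\gamma(\pi)$ has coefficients $0,\pm1$. The rest follows from three claims. Claim 1.1 shows that the inequalities are valid. For a point satisfying them, Claim 1.2 constructs a random feasible cell with the prescribed values of $w$, $u$ and $y$ as expectations. Claim 1.3 extends this cell to a random element of $Q(\Gamma)$ whose mean is the given point. □

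*Claim 1.1* Every point of $Q(\Gamma)$ satisfies (3) and (7)–(12).

*Proof* Let the point correspond to $(K,L,Z)$, and let $U=U(K,L)$. Inequalities (3), (7) and (8) are immediate. Next,

$$\Lambda_\gamma(k,l)\le w_ku_l.\tag{13}$$

Indeed, if $y_\gamma=0$, the left side is at most 0. If $y_\gamma=1$, it equals $w_{\gamma_1\vee k}+u_{\gamma_2\vee l}-1\le w_k+u_l-1$.

Inequality (13) gives (9). It also gives (10), because $w_ku_l=0$ at infeasible cells. The value $\kappa_i$ is the indicator of $i\in U$, which gives (11).

The set $(Z\cap S)\cup U$ is independent, so $z(S)\le r(S\cup U)-|U\setminus S|$. Combining this with (6) and (13) yields (12). □

Now fix a point $(z,w,u,y)$ satisfying (3) and (7)–(11), and define

$$H(\pi)=\max_{\gamma\in\Gamma}\Lambda_\gamma(\pi).$$

*Claim 1.2* There is a random feasible cell $(K,L)$ with $P\{(K,L)\ge\pi\}=H(\pi)$ for every cell $\pi$. Moreover, $H(k,0)=w_k$, $H(0,l)=u_l$, and $H(\gamma)=y_\gamma$ for $\gamma\in\Gamma$.

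*Proof* By (7) and (3), $\Lambda_\gamma(k,0)\le w_{\gamma_1\vee k}\le w_k$, with equality for $\gamma=(0,0)$. Thus $H(k,0)=w_k$, and likewise $H(0,l)=u_l$.

Since $\Lambda_\gamma(\gamma)=y_\gamma$, inequality (9) gives $H(\gamma)=y_\gamma$. The corner $(p+1,p+1)$ gives $H\ge0$, so by (10) the function $H$ vanishes at infeasible cells.

We next show that $H$ is supermodular. Take cells $\pi=(k,l)$ and $\pi'=(k',l')$, with maximizers $\gamma$ and $\gamma'$. We compare

$$\Lambda_{\gamma\wedge\gamma'}(\pi\wedge\pi')+\Lambda_{\gamma\vee\gamma'}(\pi\vee\pi')\quad\text{with}\quad\Lambda_\gamma(\pi)+\Lambda_{\gamma'}(\pi').$$

The $y$-terms on the left are at least those on the right, by (8). The negative $w$-terms are the same on both sides. For the positive $w$-terms, put $f=\gamma_1\vee k$ and $f'=\gamma_1'\vee k'$. The two indices on the left are

$$(\gamma_1\wedge\gamma_1')\vee(k\wedge k')\le f\wedge f'\qquad\text{and}\qquad f\vee f'.$$

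Since $w$ is nonincreasing, these terms sum to at least $w_f+w_{f'}$. The $u$-terms are handled in the same way. Hence

$$H(\pi\wedge\pi')+H(\pi\vee\pi')\ge H(\pi)+H(\pi').$$

It follows that the numbers

$$\delta(k,l)=H(k,l)-H(k+1,l)-H(k,l+1)+H(k+1,l+1),\qquad0\le k,l\le p,$$

are nonnegative. Because $H$ vanishes when a coordinate equals $p+1$, their sum over the cells above $\pi$ telescopes to $H(\pi)$. They sum to $H(0,0)=1$, and they vanish at infeasible cells. Thus $\delta$ is the required distribution. □

*Claim 1.3* If the point also satisfies (12), then it belongs to $\mathrm{conv}(Q(\Gamma))$.

*Proof* Let $(K,L)$ be the random cell of Claim 1.2, and let $U=U(K,L)$. Then

$$P\{i\in U\}=w_{k_i}+u_{l_i}-H(\pi_i)=\kappa_i.$$

Put $\theta=z-\kappa$, which is nonnegative by (11). In (12), choose each $g(\pi)$ to attain $H(\pi)$. By (6), the resulting inequality is $z(S)\le E[r(S\cup U)-|U\setminus S|]$. Subtracting $\kappa(S)=E|U\cap S|$ gives

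$$\theta(S)\le\sum_{k,l}\delta(k,l)\,r_{kl}(S)\qquad S\subseteq N,\tag{14}$$

where the sum is over feasible cells and $r_{kl}(S)=r(S\cup U(k,l))-|U(k,l)|$. The function $r_{kl}$ is the rank function of the matroid obtained by contracting $U(k,l)$ and keeping its elements as loops.

We use two standard facts [18, Chaps. 40 and 44]. For a nondecreasing submodular function $f$ with $f(\emptyset)=0$, let

$$P(f)=\{\theta\ge0:\theta(S)\le f(S)\text{ for all }S\}.$$

First, $P(f_1+f_2)=P(f_1)+P(f_2)$. Second, if $f$ is a matroid rank function, then $P(f)$ is the convex hull of the incidence vectors of the independent sets.

By (14) and the first fact, $\theta=\sum\delta(k,l)\theta^{kl}$ with $\theta^{kl}\in P(r_{kl})$. By the second, $\theta^{kl}$ is the mean incidence vector of a random set $J_{kl}$ that is disjoint from $U(k,l)$ and whose union with $U(k,l)$ is independent.

Draw $(K,L)$ from $\delta$, then draw $J_{KL}$, and put $Z=U\cup J_{KL}$. This defines a random element of $Q(\Gamma)$ with mean $(z,w,u,y)$. □

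From here on we return to the cardinality constraint (5).

**Corollary 1** *The separation problem for $\mathrm{conv}(Q(\Gamma))$ can be solved by checking polynomially many inequalities and computing one minimum cut.*

*Proof* Check (3) and (7)–(11), and compute $H$, $\delta$ and $\theta$. Form a network with the following arcs:

- from the source to each scenario $i$, with capacity $\theta_i$;
- from $i$ to each feasible cell $(k,l)$ with $i\notin U(k,l)$, with capacity $\delta(k,l)$;
- from $(k,l)$ to the sink, with capacity $\delta(k,l)(p-|U(k,l)|)$.

Among the cuts that have exactly the scenarios of $S$ on the source side, the smallest has capacity

$$\theta(N\setminus S)+\sum_{k,l}\delta(k,l)\min\{|S\setminus U(k,l)|,\ p-|U(k,l)|\}.$$

The minimum inside the sum is $r_{kl}(S)$. A cut of capacity less than $\theta(N)$ therefore exists exactly when (14) fails. Its set $S$, together with maximizers $g(\pi)$, gives a violated inequality (12). □

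*Example 2* Let $p=5$, and suppose the lists have only the scenario $a_1=b_1=1$ in common. The single new variable is $y=y_{(1,1)}$. Let $S$ consist of two scenarios outside the lists. Then

$$\Pi_S=\{(1,1),(2,3),(3,2),(4,0),(5,0),(0,4),(0,5)\}.$$

Taking $g=(1,1)$ on the first three cells and $g=(0,0)$ on the others, (12) becomes

$$z(S)+\sum_{k=2}^5(w_k+u_k)\le2+2(w_1+u_1-y).$$

□

### 3.2 Rows with no shared scenario

We have $C=\emptyset$ exactly when $k_i+l_i\ge p+2$ for every scenario $i$ that is in both lists. Indeed, if $k_i+l_i\le p+1$, then $|U(\pi_i)|\le p$. Conversely, a minimal shared cell $\pi_i$ satisfies $k_i+l_i-1=|U(\pi_i)|\le p$.

This condition holds when the lists are disjoint. It also holds, for every $\epsilon$, for an interval constraint

$$P\{T_1x\le\zeta\le T_2x\}\ge1-\epsilon$$

with scalar $\zeta$. There the two rows can be ordered oppositely, so that $k_i+l_i=n+1$.

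**Theorem 2** *If no scenario is shared, then $\mathrm{conv}(Q)$ is described by (3) and*

$$w_k+u_{p+1-k}\le1\qquad k=1,\dots,p,\tag{15}$$

$$z_i\ge w_{k_i}+u_{l_i}\qquad i\in N,\tag{16}$$

$$z(S)+\sum_{(k,l)\in\Pi}(w_k+u_l-1)\le\min\{|S|,p\}\qquad S\subseteq N,\ \Pi\subseteq\Pi_S.\tag{17}$$

*All coefficients of the variables are $0$ or $\pm1$.*

*Proof* Apply Theorem 1 with $\Gamma$ consisting of the two corners. Inequalities (7)–(9) are trivial. A cell is feasible exactly when $k+l\le p$, so (10) reduces to (15) by (3). Inequalities (11) and (12) become (16) and (17). By Lemma 1, no variable occurs twice in (17). □

To recover the single-row inequalities, let $S\subseteq N\setminus A_{k-1}$ with $|S|=p-k+1$. Let $\Pi$ consist of the cells $(j,0)$ with $j\ge k$ and $a_j\notin S$. Then (17) is inequality (30) of [1] for this $S$.

Rows with the same list can use the same chain variables. Theorem 2 therefore also gives an ideal formulation for any number of rows, provided each component of $\xi$ is a monotone function of one scalar random variable.

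The next result shows that (17) contains exponentially many facets that couple the two rows.

**Theorem 3** *Suppose the lists are disjoint. Let $S$ be a set of scenarios outside both lists with $1\le|S|\le p-1$, let $t=p-|S|$, and let $I\subseteq\{2,\dots,t-1\}$. Then*

$$z(S)+\sum_{k=t+1}^p(w_k+u_k)+\sum_{k\in I}(w_k+u_{t+1-k}-1)\le|S|\tag{18}$$

*defines a facet of $\mathrm{conv}(Q)$.*

*Proof* Here $\Pi_S$ consists of the cells $(k,t+1-k)$ for $1\le k\le t$, and the cells $(k,0)$ and $(0,k)$ for $t<k\le p$. So (18) is a case of (17).

When $Z$ contains as many elements of $S$ as possible, (18) is tight at the following cells:

- $(k,t-k)$ for $0\le k\le t$;
- $(k,t+1-k)$ for $k\in I$, and $(k-1,t-k)$ for $k\in\{1,\dots,t\}\setminus I$;
- $(k,0)$ and $(0,k)$ for $t<k\le p$.

Every affine function on $Q$ has the form $\mu z+\varphi(K)+\psi(L)$. Suppose such a function vanishes at all tight points.

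Since $1,t\notin I$, the cells $(0,t-1)$ and $(t-1,0)$ are tight. Each leaves room for one more scenario after $S$ is included, so $\mu_i=0$ for all $i\notin S$. At $(t+1,0)$, any one element of $S$ may be omitted, so $\mu$ is constant on $S$. After subtracting a multiple of the slack of (18), we may assume $\mu=0$.

Now $\varphi(K)+\psi(L)=0$ at all the listed cells. These cells are the edges of a connected bipartite graph on all values of $K$ and $L$. Hence $\varphi$ and $-\psi$ are the same constant, and the function is zero.

Thus the only equations satisfied by the tight points are multiples of (18). The origin is feasible and is not tight, so (18) defines a facet. □

## 4 When large coefficients are unavoidable

Both proofs in this section use the same fact. If a point of a polytope lies outside a nonempty face, then every linear description of the polytope contains an inequality that is tight on the face and slack at the point.

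Note also that $w_k-w_{k+1}$ is the indicator of $K=k$. Restricting the values of $K$ therefore defines a face, and every function of $K$ is affine in $w$.

### 4.1 Two rows

The first result shows that the closure of $\Gamma$ under $\wedge$ and $\vee$ cannot be dropped from Theorem 1.

**Theorem 4** *Let $q\ge2$, $p=3q^2+2q+2$ and $n\ge3p$. There are two lists such that, for every $\Gamma\subseteq\{\pi_i:i\in C\}$, every linear description of $\mathrm{conv}(Q(\Gamma))$ with integer coefficients has a coefficient of absolute value at least $2^{q-1}$.*

*Proof* Put $\ell=3q+5$, so that $p=(q-1)\ell+7$. Choose distinct scenarios $e_g,f_g$ for $g=0,\dots,q-1$.

The first list consists of segments $g=q-1,\dots,0$, in this order. Segment $g$ begins with $e_g,f_g$ and has length $\ell$, except that the last segment has length 7.

The second list consists of segments $g=0,\dots,q-1$, followed by two further entries. Segment $g$ begins with $f_g,e_g$ and has length $\ell-3$.

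All unspecified entries occur in only one list. Finally, choose disjoint triples $R_0,\dots,R_{q+1}$ of scenarios outside both lists.

We construct a face in two steps. For $i,j\in\{0,1,4\}$ put

$$K(g,i)=(q-1-g)\ell+i,\qquad L(g,j)=g(\ell-3)+j.$$

For $1\le g\le q-1$, the sets $A_{K(g-1,0)}$ and $B_{L(g,0)}$ are disjoint and have $q\ell-3g>p$ elements in total. Thus

$$w_{K(g-1,0)}+u_{L(g,0)}\le1$$

is valid. Let $F$ be the face on which these inequalities are tight and $K$ and $L$ take only the values just defined.

Tightness forces $K$ and $L$ to have the same index $g$. So the cells occurring in $F$ are $(K(g,i),L(g,j))$, which we abbreviate to $(g;i,j)$. At such a cell, $p-|U|$ equals $3g$ plus the following number.

| | $j=0$ | $j=1$ | $j=4$ |
|---|---|---|---|
| $i=0$ | 7 | 6 | 3 |
| $i=1$ | 6 | 5 | 3 |
| $i=4$ | 3 | 3 | 1 |

Give weight $\lambda_t=2^{q+2}-2^t$ to each scenario in $R_t$, and weight 0 to all other scenarios. The numbers $\lambda_t$ are positive and decreasing, and they satisfy

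$$2\lambda_g-3\lambda_{g+1}+\lambda_{g+2}=0.\tag{19}$$

Let $G_g(i,j)$ be the maximum weight of $Z$ at the cell $(g;i,j)$. It is attained by adding the $p-|U|$ heaviest scenarios to $U$, and it is symmetric in $i$ and $j$. Apart from the common term $3\sum_{t<g}\lambda_t$, its values are

$$\begin{aligned}
(0,0)&:\ 3\lambda_g+3\lambda_{g+1}+\lambda_{g+2},&\qquad(0,1)&:\ 3\lambda_g+3\lambda_{g+1},\\
(1,1)&:\ 3\lambda_g+2\lambda_{g+1},&\qquad(0,4),(1,4)&:\ 3\lambda_g,\\
(4,4)&:\ \lambda_g.&&
\end{aligned}$$

Define

$$\varphi_g(0)=\tfrac12G_g(0,0),\qquad\varphi_g(1)=G_g(0,1)-\varphi_g(0),\qquad\varphi_g(4)=\tfrac12G_g(4,4).$$

By (19), the quantity $\varphi_g(i)+\varphi_g(j)-G_g(i,j)$ is zero at the six pairs

$$(0,0),\ (1,4),\ (4,1)\qquad\text{and}\qquad(0,1),\ (1,0),\ (4,4).\tag{20}$$

It equals $\lambda_{g+1}-\lambda_{g+2}>0$ at $(1,1)$, and $\lambda_{g+2}>0$ at $(0,4)$ and $(4,0)$.

Consequently, the inequality stating that the weight of $Z$ is at most $\varphi_g(i)+\varphi_g(j)$ is linear and valid on $F$. It defines a face $F'$ whose binary points are the maximum-weight points at the cells (20), for all $g$.

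Let $\bar x$ be the point at $(0;4,4)$ in which $U$ is completed by an element of $R_1$ instead of $R_0$. Then $\bar x\notin F'$. Take an inequality of the given description, in $\le$ form, that is tight on $F'$ and slack at $\bar x$.

At $(g;4,4)$ the last scenario may be any element of $R_g$, and at $(g;0,0)$ it may be any element of $R_{g+2}$. Since $q\ge2$, the inequality therefore has a common coefficient $\mu_t$ on the $z$-variables of each $R_t$. Its slack at $\bar x$ is $\mu_0-\mu_1$, so $\mu_0-\mu_1\ge1$.

Fix $g$ and take one point of $F'$ at each pair in (20). Add the first three points and subtract the last three.

- Each value of $i$ and each value of $j$ occurs once on each side. Hence $w$, $u$ and the $z$-variables of scenarios in only one list cancel.
- Each of $e_g$ and $f_g$ lies in $Z$ twice on each side. All other $e_{g'}$ and $f_{g'}$ lie in $Z$ at all six points. So their $z$-variables cancel.
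- At these points $y_{\pi_\nu}=w_{k_\nu}+u_{l_\nu}-z_\nu$ for every $\nu\in C$. So the $y$-variables cancel.

Only the triples $R_t$ remain, and tightness gives $2\mu_g-3\mu_{g+1}+\mu_{g+2}=0$. This holds for $g=0,\dots,q-1$. Hence

$$\mu_q-\mu_{q+1}=2^q(\mu_0-\mu_1)\ge2^q.$$

□

### 4.2 Three rows

For three rows, let $Q_3$ be the set of binary solutions of the analogue of (3)–(5), with three chains of lengths $K_1,K_2,K_3$. Theorem 2 does not extend to this set, even for disjoint lists.

**Theorem 5** *Let $q\ge1$, $p=(2q+3)(6q+13)$ and $n\ge3p$, and let the three lists be pairwise disjoint. Every linear description of $\mathrm{conv}(Q_3)$ with integer coefficients has a coefficient of absolute value at least $2^q/12$.*

*Proof* Put $D=3q+6$ and $W=2D+1$. For $t=0,\dots,q$, let $P_t=3t+4$ if $t$ is even and $P_t=3t+5$ if $t$ is odd. No $P_t$ is divisible by 3, while $2P_t-P_{t+1}$ is a nonnegative multiple of 3.

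Consider the following $2q+2$ arithmetic progressions in $\{0,\dots,D\}$:

- (a) $(3t-3,\ 3t,\ 3t+3)$ for $t=1,\dots,q+1$;
- (b) $(2P_t-P_{t+1},\ P_t,\ P_{t+1})$ for $t=0,\dots,q-1$;
- (c) $(4,6,8)$.

Write them as $(m_g-d_g,\ m_g,\ m_g+d_g)$ for $g=1,\dots,2q+2$, with (c) last. For $i,j\in\{0,1\}$, let $x(g,i,j)$ be the point with

$$K_1=gW+id_g,\qquad K_2=p-gW-m_g-(1-j)d_g,\qquad K_3=m_g+(1-i-j)d_g.$$

The three lengths sum to $p$, so $Z$ is the union of the three prefixes.

These are exactly the binary points of a face $F$. To obtain it, restrict $K_1$ and $K_2$ to the displayed values, and require $K_3\le D$ and $K_1+K_2+K_3=p$. If $K_1$ has index $g$ and $K_2$ has index $g'$, then $K_3$ is within $D$ of $(g'-g)W$. Since $W>2D$, this forces $g=g'$.

The affine functions on $F$ are the functions

$$\sigma=\varphi(K_1)+\psi(K_2)+\chi(K_3).$$

For each $g$, writing $\sigma_{ij}$ for the value at $x(g,i,j)$, we have

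$$\sigma_{00}+\sigma_{11}-\sigma_{01}-\sigma_{10}=\chi(m_g-d_g)-2\chi(m_g)+\chi(m_g+d_g).\tag{21}$$

Take $\chi(P_t)=2^t$ and $\chi=0$ elsewhere. The right side of (21) is then 0 for (a) and (b), and 3 for (c). Different indices $g$ use different values of $K_1$ and of $K_2$, so we can choose $\varphi$ and $\psi$ with $\sigma_{00}=\sigma_{01}=\sigma_{10}=0$ for every $g$.

This $\sigma$ vanishes at all binary points of $F$ except $\bar x=x(2q+2,1,1)$, where it equals 3. Therefore the other points lie in a face that excludes $\bar x$.

Take an inequality of the given description that is tight on this face and slack at $\bar x$, and let $M$ be the largest absolute value of its coefficients. Now let $\sigma=\varphi+\psi+\chi$ denote its slack function on $F$. Each increment of $\chi$ is, up to sign, the sum of the coefficients of one $z$-variable and one chain variable. So it has absolute value at most $2M$.

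By (21) and (a), $\chi$ agrees on the multiples of 3 with an affine function, whose slope has absolute value at most $2M$. Subtract this function to obtain $\tilde\chi$. Then $\tilde\chi$ vanishes on the multiples of 3 and has increments of absolute value at most $4M$.

By (b), $\tilde\chi(P_{t+1})=2\tilde\chi(P_t)$. By (c), $3\tilde\chi(P_0)=\sigma(\bar x)\ge1$. Since $P_q$ is adjacent to a multiple of 3 in $\{0,\dots,D\}$,

$$2^q/3\le\tilde\chi(P_q)\le4M.$$

□

## 5 Concluding remarks

For equally likely scenarios, the convex hull of any two rows has an explicit description with small coefficients. The additional variables are determined by the shared scenarios alone, and none are needed when there are no such scenarios. In a problem with many rows, Theorem 1 and Corollary 1 can be applied to any pair of rows. Example 1 shows that this can improve on all single-row inequalities by a factor of order $p$. We have not tested the inequalities computationally.

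Theorems 4 and 5 concern descriptions in the stated variables, and they do not exclude other small extended formulations. It would be interesting to know which product variables give small coefficients for three rows, and whether the bound $2^{\Omega(\sqrt p)}$ can be raised to $2^{\Omega(p)}$. With unequal probabilities, (5) becomes a knapsack inequality, and Theorem 1 supplies only the valid inequalities that come from its matroid relaxations.
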